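# A Direct Proof of Fixed-Time Convergence for Newton-Like Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that the Newton-like extremum seeking algorithm of Poveda and Krstić reaches any given neighborhood of the minimizer of a static map within a time assigned by the designer. The proof consists of one estimate for a linear filter and two scalar differential inequalities. It uses no averaging or singular perturbation theorem. It also replaces the small neighborhood of initial conditions by any compact set on which the inverse-Hessian estimate is positive definite. We assume that the dither frequencies have no resonance of order four or less. The original argument needs this condition, but the original statement omits it. A separate example shows that the statement is false without it.

## 1. Introduction

Extremum seeking (ES) minimizes a cost that can be measured but whose derivatives are unavailable. The Newton-based scheme of Ghaffari et al. (2012) estimates the inverse Hessian with a Riccati filter, so that its local convergence rate does not depend on the unknown curvature. Poveda and Krstić (2020) combined that filter with the fixed-time Newton flow of Garg and Panagou (2018). Their Theorem 5 asserts local practical convergence within a time $T^*$ determined by the gains alone.

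Their argument, whose details they defer to Poveda and Krstić (2021), passes through an average system, a boundary layer system and a reduced system. It then transfers a $\mathcal{KL}$ bound back to the algorithm with an averaging theorem for non-Lipschitz dynamics (Poveda and Li, 2021). Related analyses also rest on general averaging theory. Examples are Guay and Benosman (2020), for a different finite-time Newton scheme, and McNamee et al. (2024, 2025), for semi-global practical asymptotic stability. For gradient-based ES, constructive estimates were obtained by Zhu and Fridman (2022).

In this paper we estimate the actual trajectories directly. After the Riccati state is inverted, the two estimators form a single linear filter. This filter tracks the Hessian and the gradient along *every* curve of bounded speed. Consequently, solutions of different differential equations never have to be compared, and the lack of Lipschitz continuity causes no difficulty.

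The ingredients are known. The Riccati filter originates as the inverse of a linear filter (Ghaffari et al., 2012), and McNamee et al. (2025) use that linear equation to exhibit finite escape from large initial estimates. Subtracting a primitive of the oscillatory terms is the classical device behind averaging (Khalil, 2002, Ch. 10). Measuring progress by the norm of the gradient comes from Garg and Panagou (2018), and the exact settling-time integral was studied by Aldana-López et al. (2018). Our contribution is to combine them into a short, self-contained proof, and to correct the hypothesis on the frequencies.

Section 2 fixes the setting. Section 3 contains the theorem and its entire proof. Section 4, which that proof does not use, gives the counterexample for resonant frequencies. Section 5 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and pairs of these, and $\mathbb B$ for the closed unit ball. For $m\in\mathbb Z^n$, let $|m|_1=\sum_i|m_i|$. The set
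$$\mathcal P:=\{P\in\mathbb R^{n\times n}: v^\top Pv>0\ \text{for all }v\ne0\}$$
is open, convex and closed under inversion. Its elements need not be symmetric.

Solutions are taken to be maximal and are not assumed unique. A solution is *complete* if it is defined on $[0,\infty)$. Recall that a solution of a differential equation with continuous right-hand side is complete if it stays in a compact subset of the state space.

### 2.2 Problem Statement

The goal is to minimize $\phi:\mathbb R^n\to\mathbb R$ from measurements of its values. The hypothesis on the cost is that of Poveda and Krstić (2020).

**Assumption 1.** $\phi\in C^3$, $\nabla^2\phi$ is positive definite everywhere, and $\nabla\phi(z^*)=0$ for some $z^*$.

Thus $\phi$ is convex and $z^*$ is its only critical point and only minimizer. In particular, the sublevel sets of $\phi$ are compact. We write
$$D(x):=\big(\nabla^2\phi(x),\nabla\phi(x)\big)\in\mathcal P\times\mathbb R^n .$$

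## 3. Fixed-Time Convergence of Newton-Based Extremum Seeking

### 3.1 Extremum Seeking Architecture

Fix *admissible* gains, meaning $q_1>2$, $1<q_2<2$ and $k>0$. Put $\alpha_i=(q_i-2)/(q_i-1)$, so that $\alpha_2<0<\alpha_1<1$. Define the continuous functions
$$\gamma(s):=k\,(s^{1-\alpha_1}+s^{1-\alpha_2}),\qquad g(v):=\gamma(|v|)\frac{v}{|v|},\quad g(0):=0 .$$
For parameters $a,\varepsilon_1,\varepsilon_2>0$, the algorithm is
$$
\begin{aligned}
\dot x&=-\xi_1\,g(\xi_2),\\
\varepsilon_2\dot\xi_1&=\xi_1-\xi_1\,\phi(x+au)N\,\xi_1,\\
\varepsilon_2\dot\xi_2&=-\xi_2+\phi(x+au)M .
\end{aligned}\tag{1}
$$
With $\psi_i(t)=\psi_i(0)+2\pi\theta_it/\varepsilon_1$, the excitation signals are
$$u_i=\cos\psi_i,\quad M_i=\frac2a\cos\psi_i,\quad N_{ii}=\frac8{a^2}\cos2\psi_i,\quad N_{ij}=\frac4{a^2}\cos\psi_i\cos\psi_j\ \ (i\ne j).\tag{2}$$
Poveda and Krstić generate $u$, which they call $\tilde\mu$, by a linear oscillator on the $n$-torus. Choosing the initial state of that oscillator amounts to choosing the phases $\psi(0)$.

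### 3.2 Main Result

**Assumption 2.** The frequencies $\theta_i$ are positive, and $m\cdot\theta\ne0$ for all $m\in\mathbb Z^n$ with $1\le|m|_1\le4$.

For example, $\theta_i=4^i$ satisfies this assumption. Rationality is not required.

**Remark 3.** Conditions of this kind appear in Ghaffari et al. (2012). Poveda and Krstić (2020) ask only for distinct positive rational frequencies. However, their proof uses their equation (20), which says that $\phi(x+au)N$ has time average $\nabla^2\phi(x)+O(a)$ for all phases. The validity of that equation, even just for quadratic costs, forces Assumption 2. Indeed, if $m\cdot\theta=0$ with $|m|_1\in\{3,4\}$, then some product $u_iN_{lr}$ or $u_iu_jN_{lr}$ contains the harmonic $e^{\mathrm i m\cdot\psi}$, and its time average depends on the phases. So Assumption 2 excludes only frequencies for which their argument fails. Section 4 shows that the conclusion can then fail as well. $\square$

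The prescribed time is
$$T^*:=\frac1k\left(\frac{2^{\alpha_1/2}}{\alpha_1}-\frac{2^{\alpha_2/2}}{\alpha_2}\right).$$
Since $1/\gamma(s)<s^{\alpha_i-1}/k$ for $i=1,2$, we have
$$T_0:=\int_0^\infty\frac{ds}{\gamma(s)}<\frac1k\int_0^{\sqrt2}s^{\alpha_1-1}ds+\frac1k\int_{\sqrt2}^\infty s^{\alpha_2-1}ds=T^*.\tag{3}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold and let $(q_1,q_2,k)$ be admissible. For every compact $K\subset\mathbb R^n\times\mathcal P\times\mathbb R^n$ and every $\nu>0$ there is $\eta^*>0$ with the following property. If*
$$\eta:=a+\varepsilon_2+\frac{\varepsilon_1}{a^2\varepsilon_2}\le\eta^*,$$
*then every solution of (1) starting in $K$, with any phases, is complete and satisfies*
$$|x(t)-z^*|\le\nu\qquad\text{for all }t\ge T^*.$$

To recover the formulation of Poveda and Krstić (2020, Thm. 5), let $\mathcal N=K$ be any compact neighborhood of $p^*=(z^*,\nabla^2\phi(z^*)^{-1},0)$ in $\mathbb R^n\times\mathcal P\times\mathbb R^n$, and take
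$$\varepsilon_2^*=a^*=\eta^*/3,\qquad \varepsilon_1^*=a^2\varepsilon_2\,\eta^*/3 .$$
In their statement $\mathcal N$ may shrink with $\nu,a,\varepsilon_1,\varepsilon_2$. Here it is fixed beforehand.

We first change variables. The equation for $\xi_1$ has the form $\dot\xi_1=A(t)\xi_1$, so $\xi_1$ remains invertible along each solution. With $w:=(\xi_1^{-1},\xi_2)$ and $f(P,v):=-P^{-1}g(v)$, system (1) becomes $\dot x=f(w)$ together with the linear filter
$$\varepsilon_2\dot w+w=\phi(x+au)\,(N,M).\tag{4}$$
The following lemma concerns this filter alone.

**Lemma 5.** *Let Assumptions 1 and 2 hold, let $X\subset\mathbb R^n$ be compact, and let $L>0$. There is $C>0$ such that, for $\eta\le1$, any phases, and any $C^1$ curve $x:[0,\tau)\to X$ with $|\dot x|\le L$, every solution of (4) satisfies*
$$\big|w(t)-\sigma w(0)-(1-\sigma)D(x(t))\big|\le C\eta,\qquad\sigma:=e^{-t/\varepsilon_2}.\tag{5}$$

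**Proof.** Implied constants depend only on $\phi,\theta,X,L$. By Taylor's formula,
$$\phi(x+au)=b(x)+a\sum_i\partial_i\phi\cos\psi_i+\frac{a^2}4\sum_i\partial_{ii}\phi\cos2\psi_i+a^2\sum_{i<j}\partial_{ij}\phi\cos\psi_i\cos\psi_j+O(a^3),$$
where $b=\phi+\frac{a^2}4\sum_i\partial_{ii}\phi$ and all derivatives are evaluated at $x$. Multiplying by the signals (2) gives
$$\phi(x+au)(N,M)=\sum_{|m|_1\le4}c_m(x)e^{\mathrm i m\cdot\psi}+O(a),$$
where the $c_m$ and their first derivatives are $O(a^{-2})$ on $X$. As functions of $\psi\in[0,2\pi]^n$, the terms $1$, $\cos\psi_i$, $\cos2\psi_i$ and $\cos\psi_i\cos\psi_j$ $(i<j)$ are orthogonal, with mean squares $1,\frac12,\frac12,\frac14$. Hence $c_0=D$.

By Assumption 2 we may define
$$Q(t):=\varepsilon_1\sum_{1\le|m|_1\le4}\frac{c_m(x(t))\,e^{\mathrm i m\cdot\psi(t)}}{2\pi\mathrm i\;m\cdot\theta}=O(\varepsilon_1/a^2)=O(\varepsilon_2\eta).$$
The terms of $\dot Q$ that contain $\dot x$ are also $O(\varepsilon_1/a^2)$. So the right side of (4) equals $D(x)+\dot Q+O(\eta)$. Therefore
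$$\tilde w:=w-\sigma w(0)-(1-\sigma)D(x)-Q/\varepsilon_2$$
satisfies $\tilde w(0)=O(\eta)$ and
$$\varepsilon_2\dot{\tilde w}+\tilde w=O(\eta)-\varepsilon_2(1-\sigma)\tfrac{d}{dt}D(x)-Q/\varepsilon_2=O(\eta).$$
Variation of constants gives $\tilde w=O(\eta)$ on $[0,\tau)$, and (5) follows. $\blacksquare$

**Proof of Theorem 4.**

*Step 1: Constants.* Let $h$ be the maximum of $\phi(x)$ over $K$, and let $X:=\{\phi\le h+2\}$. Let $W_0$ be the convex hull of $D(X)$ and of all initial values $w(0)$ arising from $K$. It is a compact subset of $\mathcal P\times\mathbb R^n$, so it has a compact neighborhood $W$ in that set. Put $L:=\max_W|f|$ and take $C$ from Lemma 5. Using (3), fix $t_0\in(0,T^*-T_0)$ with $t_0L\max_X|\nabla\phi|\le1$.

Since $z^*$ is the only zero of $\nabla\phi$, there is $r>0$ such that
$$x\in X,\ |\nabla\phi(x)|\le r\quad\Longrightarrow\quad|x-z^*|\le\nu\ \text{ and }\ \phi(x)<h+1.\tag{6}$$
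Define
$$V(x):=\int_0^{|\nabla\phi(x)|}\frac{ds}{\gamma(s)}\in[0,T_0).$$
For $x\ne z^*$, the Newton field $f(D(x))=-\nabla^2\phi(x)^{-1}g(\nabla\phi(x))$ satisfies $\nabla\phi^\top f(D(x))<0$ and $\nabla V^\top f(D(x))=-1$. By continuity and compactness, there is $\delta>0$ such that, for $x\in X$ and $w\in W$,
$$|\nabla\phi(x)|\ge r,\ \ |w-D(x)|\le\delta\quad\Longrightarrow\quad\nabla\phi^\top f(w)<0,\ \ \nabla V^\top f(w)\le-\frac{T_0}{T^*-t_0}.\tag{7}$$
Choose $\eta^*\in(0,1]$ so small that
$$W_0+C\eta^*\mathbb B\subset\operatorname{int}W,\qquad C\eta^*+e^{-t_0/\eta^*}\operatorname{diam}W\le\delta .$$

*Step 2: Completeness.* Let $\eta\le\eta^*$ and take a solution starting in $K$. Let $[0,\tau)$ be the largest interval on which it exists and $(x,w)$ lies in the open set $\{\phi<h+2\}\times\operatorname{int}W$. There $|\dot x|\le L$, so (5) holds. Since $W_0$ is convex and $\varepsilon_2\le\eta^*$, on this interval we have
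$$w\in W_0+C\eta^*\mathbb B,\qquad\text{and}\qquad|w-D(x)|\le\delta\ \text{ for }t\ge t_0.\tag{8}$$
Up to time $t_0$ we have $\phi(x)\le h+1$, by the choice of $t_0$. This bound persists afterwards, because (6)–(8) show that $\phi(x)$ decreases whenever $\phi(x)\ge h+1$. Thus $(x,w)$ stays in a compact subset of the open set above, and so $\tau=\infty$.

*Step 3: Convergence.* By (7) and (8), $\dot V\le-T_0/(T^*-t_0)$ whenever $t\ge t_0$ and $|\nabla\phi(x)|\ge r$. Since $0\le V<T_0$, we must have $|\nabla\phi(x)|\le r$ at some time in $[t_0,T^*]$. The same inequality prevents $|\nabla\phi(x)|$ from exceeding $r$ later, since $V$ is a strictly increasing function of $|\nabla\phi|$. Now (6) gives the claim. $\blacksquare$

**Remark 6.** The only property of $T^*$ used above is $T^*>T_0$, so any time larger than $T_0$ can replace it. For the gains $(q_1,q_2,k)=(3,1.5,0.025)$ simulated by Poveda and Krstić (2020), $T_0\approx96.7$, while $T^*\approx123.4$. $\square$

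## 4. A Resonant Example

We now show that distinct rational frequencies do not suffice, however small $\mathcal N$ is. The example refutes Theorem 5 as printed in Poveda and Krstić (2020). We make no claim about the hypotheses of their journal article.

Let $n=2$, $\theta=(1,3)$ and $\phi(z)=1+\frac12z^\top Hz$, where
$$H=\begin{bmatrix}1&0.32\\0.32&0.1808\end{bmatrix}=0.1808\,I+1.28\,B,\qquad B=\begin{bmatrix}0.64&0.25\\0.25&0\end{bmatrix}.$$
Then $H$ is positive definite and commutes with $B$, while $\det(H+B)<0$. The resonance drives $\xi_1^{-1}$ toward the indefinite matrix $H+B$. The work below consists in showing that the motion of $x$ cannot prevent it from becoming singular on the way.

**Proposition 7.** *For any admissible gains and any $a,\varepsilon_2>0$, there are arbitrarily small $\varepsilon_1>0$ for which no solution of (1) starting at $p^*=(0,H^{-1},0)$ with $\psi(0)=0$ is complete.*

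**Proof.** After rescaling time, which changes only $k$ and $\varepsilon_1$, we may take $\varepsilon_2=1$. Write $\varepsilon=\varepsilon_1$ and $s=t/\varepsilon$. Implied constants are now independent of $\varepsilon$, but may depend on $a$. Suppose a solution is complete. By (4), $P=\xi_1^{-1}$ is symmetric. It is always invertible and $P(0)=H$, so it is positive definite for all $t\ge0$.

*Step 1: The filters.* We have $2u_1u_2=\cos4\pi s+\cos8\pi s$ and $u(s+\frac12)=-u(s)$. It follows that, for fixed $x$, the mean in $s$ of $\phi(x+au)M$ is $Hx$, and that of $\phi(x+au)N$ is
$$H+\begin{bmatrix}2H_{12}&H_{11}/4\\H_{11}/4&0\end{bmatrix}=H+B.$$
Put $\bar P(t):=H+(1-e^{-t})B$, and let $v$ be a unit eigenvector of $B$ for its negative eigenvalue. The corresponding eigenvalue of $\bar P$ has the form
$$\bar\zeta(t)=\beta\,(e^{t_c-t}-1)<0.1,\qquad\beta,\,t_c>0 .$$
The other eigenvalue of $\bar P$ exceeds $1$, and that of $B$ is less than $1$. Define
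$$\Lambda(s):=\int_0^s\phi(au)\,v^\top Nv\,ds'=-\beta s+\chi(s),$$
where $\chi$ is an odd trigonometric polynomial of period $1$. Finally, let $\ell(t):=\int_0^t|\dot x|$, and let $y$ solve $\dot y=-y+Hx$ with $y(0)=0$.

While $\ell\le1$, integration by parts shows that each nonconstant harmonic $c(x)e^{\mathrm i\omega s}$ on the right side of (4) contributes
$$\frac{\varepsilon\,c(0)}{\mathrm i\omega}\,(e^{\mathrm i\omega s}-e^{-t})+O(\varepsilon\ell+\varepsilon^2)$$
to $w(t)$. Summing, and using that $\chi$ is odd, gives
$$P=\bar P+O(\varepsilon),\qquad\xi_2=y+O(\varepsilon),\qquad\zeta:=v^\top Pv=\bar\zeta+\varepsilon\chi(s)+O(\varepsilon\ell+\varepsilon^2).\tag{9}$$
Because the eigenvalues of $\bar P$ are separated, we also have $\lambda_{\min}(P)=\zeta+O(\varepsilon^2)$.

*Step 2: The choice of $\varepsilon$.* Pick a regular value of $\Lambda$, and let $s_0\in\mathbb R$ be the smallest point at which it is attained. Then $\Lambda'(s_0)<0$, and for some $c_1>0$,
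$$\Lambda(s)-\Lambda(s_0)\ge c_1(s_0-s)\qquad\text{for all }s\le s_0 .$$
Indeed, $(\Lambda(s)-\Lambda(s_0))/(s_0-s)$ is positive for $s<s_0$ and has positive limits at $s_0$ and at $-\infty$. By periodicity of $\chi$, the same bound holds with $s_j=s_0+j$ in place of $s_0$, for every integer $j$.

For large $j$ take $\varepsilon:=-\beta t_c/\Lambda(s_j)$, which tends to $0$, and put $t_1:=\varepsilon s_j=t_c+O(\varepsilon)$. Then
$$\beta(t_c-t)+\varepsilon\chi(s)=\varepsilon\big(\Lambda(s)-\Lambda(s_j)\big).$$
Moreover, $\bar\zeta-\beta(t_c-t)$ is nonnegative and $O((t_c-t)^2)$. So, while $t\le t_1$ and $\ell\le1$, (9) gives
$$c_1(t_1-t)-O(\varepsilon\ell+\varepsilon^2)\le\lambda_{\min}(P)\le\zeta\le O(t_1-t+\varepsilon\ell+\varepsilon^2).\tag{10}$$

*Step 3: The motion of $x$.* For $t\le t_c$, the matrix $H\bar P$ is symmetric and positive semidefinite, and comparing eigenvalues shows that $H\dot{\bar P}\preceq H\bar P$. Let
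$$E:=\tfrac12x^\top H\bar Px+\int_0^{|y|}\gamma(r)\,dr .$$
On bounded sets $g$ is Hölder continuous with exponent $1-\alpha_1$. Using $P\dot x=-g(\xi_2)$ and (9), we obtain, while $t\le t_c$ and $\ell\le1$,
$$\dot E\le E+x^\top H\big((\bar P-P)\dot x+g(y)-g(\xi_2)\big)\le E+O(\varepsilon|\dot x|+\varepsilon^{1-\alpha_1}).$$
Since $E(0)=0$, Gronwall's inequality gives $E=O(\varepsilon^{1-\alpha_1})$. Hence $y$ and $g(\xi_2)$ are $O(\varepsilon^\kappa)$ for some $\kappa\in(0,1)$. As $\dot y$ is bounded and $t_1=t_c+O(\varepsilon)$, this remains true up to $t_1$, while $\ell\le1$.

Let $d:=1/|\log\varepsilon|$ and $t_2:=t_1-d\varepsilon$, with $j$ large. While $t\le t_2$ and $\ell\le d^2$, (10) gives $\lambda_{\min}(P)\ge c_1(t_1-t)/2$. Integrating $|\dot x|\le|g(\xi_2)|/\lambda_{\min}(P)$ then gives
$$\ell=O(\varepsilon^\kappa|\log\varepsilon|)<d^2 .$$
By continuity, $\ell(t_2)\le d^2$. So (10) yields $\zeta(t_2)=o(\varepsilon)$.

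*Step 4: The contradiction.* Since $\Lambda'(s_0)<0$, there is $\rho>0$, independent of $j$, such that $v^\top Nv\le-\rho$ for $|t-t_1|\le\rho\varepsilon$. This interval contains $t_2$ for large $j$. Because $\phi\ge1$ and $\zeta>0$, on this interval
$$\dot\zeta=-\zeta+\phi(x+au)\,v^\top Nv\le-\rho,$$
wherever $x$ may be. Thus $\zeta(t_1+\rho\varepsilon)\le o(\varepsilon)-\rho^2\varepsilon<0$ for large $j$. This contradicts the positive definiteness of $P$. $\blacksquare$

## 5. Conclusions

Practical fixed-time convergence of Newton-like extremum seeking follows from the single filter estimate (5). That estimate keeps the Hessian estimate invertible and, after a short transient, makes the velocity close to the Newton field. The margin $T^*-T_0$ absorbs both the transient and the remaining error. The result holds on every compact subset of $\mathbb R^n\times\mathcal P\times\mathbb R^n$, under one smallness condition on the parameters and a nonresonance condition that cannot simply be omitted.
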